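\documentclass[11pt]{article}
\usepackage{latexsym}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{pr}{Proposition}
\newtheorem{co}{Corollary}
\newcommand{\qed}{\hspace*{\fill} $\Box$}
\newcommand{\tO}{\tilde{O}}
\newcommand{\avg}{\mathop{\rm avg}}

\title{How to repair a fair cake division in\\ polylogarithmic expected amortized time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A division of a cake among $n$ players is fair if every player values his/her own portion at $1/n$ or more. Suppose that the number $n$ of shares is fixed but their holders change: again and again, one player leaves and a newcomer with an unknown measure takes over the share. Dividing the cake anew takes $\Omega(n)$ queries, even with randomization. We show that exact fairness can be restored far faster, provided that portions may be revised and may consist of several intervals. Our main algorithm is randomized. It keeps every player satisfied at all times with certainty, and it handles any sequence of $r$ replacements that does not depend on its random choices in $(n+r)\log^{O(1)} n$ expected time. This bounds both the number of queries and the number of changes of portions. If all shares are initially vacant, the expected number of queries is only $r\log^{O(1)} n$. We also give a deterministic algorithm with amortized time $2^{O(\sqrt{\log n\log\log n})}$, which allows each replacement to depend on the current division. In contrast to the sublinear-time algorithms of Ito and Ueda, whose portions are final, these algorithms leave no victims.
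\end{abstract}

\section{Introduction}

\subsection{What does it mean to repair a division in sublinear time?}

Ito and Ueda~\cite{IU} asked whether a player can be given a fair portion of a cake without consulting most of the other players. Their algorithms serve $o(n)$ players in $o(n)$ time. The price is that up to $\epsilon n$ of the others, the {\em victims}, may never receive a fair portion. The difficulty is that an assigned portion is final, while a player who appears later may care for nothing else.

In this paper we allow no victims and pay a different price: serving one player may change the portions of a few others. We ask for this throughout the life of a shared property whose owners keep changing.

\medskip\noindent
\textbf{The replacement framework:}
\begin{itemize}
\item[(1)] There are $n$ {\em seats}. The player in each seat must hold a portion that he/she values at $1/n$ or more.
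\item[(2)] In a {\em replacement}, one player leaves and a newcomer takes the seat. Condition (1) must be restored before the next replacement is revealed. \qed
\end{itemize}

A vacant seat is modeled by a dummy player who measures the cake by length and is simulated by the algorithm. Thus arrivals, departures and changes of taste are all replacements. It is necessary to keep the entitlement $1/n$ fixed. Indeed, if $n$ identical players must admit one more as an equal, every portion has to change.

It is not clear that a replacement can be handled locally. The vacated portion may be worthless to the newcomer, who must then take cake from others, who must in turn be compensated. If all measures are almost equal, there is almost no spare cake, and the algorithm cannot afford any fixed error, however small. We show that nevertheless a replacement costs only polylogarithmic expected amortized time.

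\subsection{Definition of the problem}

The cake is $C=[0,1]$. Each player $p$ has a probability measure $\mu_p$ on $C$, given by an arbitrary density. A portion is a finite union of intervals, and different portions overlap only in endpoints. A division is {\em fair} if $\mu_p(C_p)\ge 1/n$ for the portion $C_p$ of every present player $p$. The algorithm may ask present players the two Robertson--Webb queries~\cite{RW}, which they answer honestly.
\begin{itemize}
\item {\em Cut query}: given $a$ and $\alpha\le\mu_p([a,1])$, return the least $x\ge a$ with $\mu_p([a,x])=\alpha$.
\item {\em Evaluation query}: given $a\le b$, return $\mu_p([a,b])$.
\end{itemize}
A query, an arithmetic operation or comparison on reals, and a uniform random draw each take unit time. Portions are stored explicitly as lists of intervals. Hence {\em a time bound also bounds the number of changes of portions}. A sequence of replacements is {\em oblivious} if it is fixed, together with all the measures, before the algorithm makes its random choices. The algorithm does not know it in advance.

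Logarithms are to base 2, and $\tO(g)$ means $O(g\log^c n)$ for an absolute constant $c$. ``With high probability'' (w.h.p.) means with probability $1-n^{-\omega(1)}$. We assume that $n$ is sufficiently large, since otherwise we can divide the cake anew each time.

\subsection{Previous work}

The divide-and-conquer algorithm of Even and Paz~\cite{EvP}, which we call {\sc DC}, finds a fair division with $O(n\log n)$ queries. This is optimal for deterministic algorithms~\cite{EP11,CF}. Edmonds and Pruhs~\cite{EP06} obtained a constant approximation with $O(n)$ randomized queries. Recently, Shah~\cite{Shah} obtained exact fairness with $O(n)$ expected queries, which is optimal. In both of these algorithms, players are first attached to intervals that are then shared, and we use this idea as well. We also use the following result.

\begin{quote}
{\em Cseh and Fleiner} \cite[Section~4]{CF}. Let $k$ players have positive integer demands $s_1,\dots,s_k$ with sum $S$. A deterministic algorithm divides an interval $I$ with $O(k\log S)$ queries so that each player $i$ gets value at least $(s_i/S)\mu_i(I)$.
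\end{quote}
Its other work consists of sorting marks, so it takes $\tO(k)$ time when $S=n^{O(1)}$.

Friedman, Psomas and Vardi~\cite{FPV} studied arrivals and departures with few changed portions for a homogeneous resource. Li, Li and Li~\cite{LLL} treated general measures and obtained an $O(\log n)$ approximation while taking cake from one player per arrival. In those models the entitlement varies with the population, so fairness is approximate. The algorithm of~\cite{LLL} also consults every player at each arrival. A single player with an unknown measure can be accommodated exactly~\cite{Woodall,Cheze}, but the prepared division is used up by that one arrival. For a long sequence of replacements with exact fairness, we know of no earlier $o(n)$ bound on the amortized time.

We borrow three general techniques: partial rebuilding with density thresholds~\cite{IKR}, random rounding that preserves linear equations (see, e.g., \cite{SS}), and routing through random intermediate vertices~\cite{VB}.

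\subsection{Our results}

We begin with a preliminary result for the case in which one permanent player, the {\em keeper}, owns a large share. The other shares are {\em tokens}, each with an owner and a weight in $(0,1]$.

\begin{pr}\label{pr:keeper}
Let $I$ be an interval and $1\le Q\le n^2$. Let $Q$ and all weights be multiples of $1/D$ for an integer $D=n^{O(1)}$. Tokens are inserted and deleted in batches. Assume that, initially and after every batch, their total weight $W$ is at most $(1-\beta)Q$ and at most $F$ tokens have weight less than $1$, where $0<\beta<1$ and $1/\beta,F=\tO(1)$. Then a deterministic algorithm maintains a division of $I$ in which each token of weight $w$ has a piece worth at least a fraction $w/Q$ of $I$ to its owner, and the keeper gets at least a fraction $1-W/Q$ of his/her value of $I$. It takes $\tO(Q)$ time initially and $\tO(1)$ amortized time per inserted or deleted token.
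\end{pr}

In our framework nobody owns more than $1/n$, and anybody may leave. Our main result shows that no keeper is needed.

\begin{thm}\label{th:rand}
There is a randomized algorithm that always maintains a fair division among $n$ seats and processes the initial players and any oblivious sequence of $r$ replacements in $\tO(n+r)$ expected time.
\end{thm}

The power of $\log n$ is large, and we have not tried to reduce it. No preliminary queries are needed if the players come one at a time.

\begin{co}\label{co:empty}
If all seats are initially vacant, a fair division can be maintained so that, for every $r$, the first $r$ replacements of an oblivious sequence use $\tO(r)$ expected queries.
\end{co}

Thus any $r$ designated players are served with $\tO(r)$ queries, and nobody who comes later is a victim. Unlike in~\cite{IU}, the portions may be revised. Finally, we can remove both randomness and obliviousness at a subpolynomial cost.

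\begin{thm}\label{th:det}
For every integer $1\le k\le\log n$, there is a deterministic algorithm that maintains a fair division among $n$ seats in which each portion has at most $3^k$ intervals. It takes $O(3^kn\log n)$ time initially and $n^{1/k}\,O(\log n)^{k+1}$ amortized time per replacement. For $k=\lceil\sqrt{\log n/\log\log n}\,\rceil$, the amortized time is $2^{O(\sqrt{\log n\log\log n})}$.
\end{thm}

\subsection{Organization}

Section~\ref{sc:keeper} proves Proposition~\ref{pr:keeper}. Section~\ref{sc:rand} treats oblivious replacements (Theorem~\ref{th:rand} and Corollary~\ref{co:empty}). Section~\ref{sc:det} treats arbitrary replacements (Theorem~\ref{th:det}) and does not depend on the other proofs. Section~\ref{sc:sum} lists open problems.

\section{Proof of Proposition~\ref{pr:keeper}}\label{sc:keeper}

We use binary trees whose nodes are intervals. One cut divides an internal node $v$ into its left child $v_0$ and its right child $v_1$. For a node $v$ of depth $j$, put
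\[
f_p(v)=2^j\mu_p(v),\qquad\mbox{so that}\qquad f_p(v)=\frac{f_p(v_0)+f_p(v_1)}2 .
\]
A player {\em prefers} a child if he/she values it at least as much as the other child. A {\em halving point} of $p$ in $v$ is a cut for which $p$ prefers both children. It is found with two queries.

\medskip\noindent
{\em Proof of Proposition~\ref{pr:keeper}}:
We keep a tree with root $I$. Put $\sigma=\beta/(8\log n)$, and for $v$ of depth $j$ put $Q(v)=Q/2^j$ and $\delta(v)=\sigma Q(v)$. A node is a leaf if $\delta(v)<1$, so the depth is at most $2\log n$. Each token follows a path from the root to a leaf. Let $W(v)$ be the weight of the tokens passing through $v$, and let $\Delta=W(v_0)-W(v_1)$. At every internal node $v$ we maintain the following conditions.
\begin{itemize}
\item[(i)] Each token goes to a child that its owner prefers.
\item[(ii)] $|\Delta|\le4\delta(v)$.
\item[(iii)] If $\Delta\ne0$, the keeper prefers the child with the smaller weight.
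\end{itemize}
By (ii), $W(v)/Q(v)$ grows by at most $4\sigma$ per level. Hence $W(v)\le Q(v)$ at every node. We divide each leaf $x$ by the Cseh--Fleiner algorithm, with the token weights as demands and demand $Q(x)-W(x)$ for the keeper. There are at most $1/\sigma+F$ tokens in $x$, and the demands scale to integers of size $n^{O(1)}$. So this takes $\tO(1)$ time.

A token of weight $w$ in $x$ gives its owner $p$ at least $wf_p(x)/Q$, which is at least $w\mu_p(I)/Q$ by (i). For the keeper $q$, (iii) gives
\[
\sum_{i=0,1}(Q(v_i)-W(v_i))f_q(v_i)=(Q(v)-W(v))f_q(v)-\frac\Delta2\bigl(f_q(v_0)-f_q(v_1)\bigr)\ge(Q(v)-W(v))f_q(v).
\]
Thus $q$ gets at least $\sum_x(Q(x)-W(x))f_q(x)/Q\ge(1-W/Q)\mu_q(I)$.

To build a node $v$, ask the keeper and the token owners for halving points. Tentatively cut at the keeper's point $c$, sending the tokens with points at most $c$ to the left and the others to the right. If $|\Delta|\le3\delta(v)$, keep this cut. The keeper then prefers both children. If $\Delta>3\delta(v)$, move tokens from left to right, in decreasing order of their points, until $\Delta\le3\delta(v)$. Cut at the point of the last token moved. Then (i) holds and the keeper prefers $v_1$. A move lowers $\Delta$ by at most $2\le2\delta(v)$, so $\Delta>\delta(v)$. The case $\Delta<-3\delta(v)$ is symmetric. In all cases (ii) and (iii) remain true while fewer than $\delta(v)$ insertions and deletions have passed through $v$.

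To process a batch, remove the deleted tokens and send the new ones down according to (i). Next, rebuild the subtree of each highest internal node $v$ that has seen at least $\delta(v)$ operations since it was built. Finally, divide the other affected leaves again. A rebuilt node $v$ has at most $Q(v)+F$ tokens, so rebuilding takes $\tO(Q(v)+F)=\tO(\delta(v))$ time. We charge this to the operations that it has seen. Each operation is charged at most once per level.
\qed

\medskip
Note that the bound $F$ was used only for the running time.

\section{Oblivious replacements}\label{sc:rand}

\subsection{Algorithm for Theorem~\ref{th:rand}}

We cut the cake into cells, and each player takes claims on a few random cells that together satisfy him/her. The total claim on each cell is then nearly right, and the remaining error must be removed without any loss. This is done by {\em brokers}. A broker lets us shift a claim freely between two prescribed cells. In return, he/she gets claims in regions that he/she values highly. Two things must be arranged for this to work. Every cell must be acceptable to most players, and the brokers' demand for good regions must be offset by the other players at no loss. One rule for placing the cuts achieves both.

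Let $\lambda$ be the power of two with $\log n\le\lambda<2\log n$. Choose $d$ and put
\[
M=2^d,\qquad K=n/M\in[\lambda^{16},2\lambda^{16}),\qquad R=\lambda^{11},\qquad\Lambda=16\lambda,\qquad\eta=\frac1{2\Lambda}.
\]
A {\em phase} consists of $M$ replacements, and everything is built anew at the start of each phase. In particular, we fix a complete tree of depth $d\le\lambda$ with root $C$. Its $M$ leaves are the {\em cells}. A {\em claim} of mass $z\ge0$ on a cell $x$ entitles its owner $p$ to a piece of $x$ worth $(z/K)\mu_p(x)=zf_p(x)/n$. We maintain the following conditions.
\begin{itemize}
\item[(A)] The claims of each player $p$ have total mass $1$, and the sum of $zf_p(x)$ over them is at least $1$.
\item[(B)] The claims on each cell have total mass $K$.
\end{itemize}

\paragraph{The cuts.}
Let $N(v)$ consist of the root and both children of every proper ancestor of $v$. Thus $v\in N(v)$. Put
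\[
h_p(v)=\max_{u\in N(v)}f_p(u)\ge1,\qquad Y_p(v)=\frac{h_p(v)-f_p(v)}{h_p(v)-1}.
\]
If $h_p(v)=1$, then $f_p=1$ on all of $N(v)$ by induction on the depth, and we put $Y_p(v)=0$. We say that $p$ {\em accepts} $v$ if $Y_p\le\Lambda$ at $v$ and at all its ancestors. In that case,
\begin{equation}\label{eq:accept}
f_p(v)-1\ge-\Lambda\,(h_p(v)-1).
\end{equation}
That is, the loss on $v$ is at most $\Lambda$ times a gain available elsewhere, however small both may be.

The tree is built from the top. Let $v=[a,b]$ be the node to be cut. For a possible cut $c\in[a,b]$, put $\gamma_p(c)=f_p(v_0)-f_p(v)=f_p(v)-f_p(v_1)$. This function is continuous and nondecreasing, and it vanishes at the halving points. If $p$ accepts $v$ and $h_p(v)>1$, let $g_p(c)$ be $\gamma_p(c)/(h_p(v)-1)$ truncated to the interval $[-Y_p(v),Y_p(v)]$. Otherwise let $g_p\equiv0$.

\medskip\noindent
\textbf{procedure} {\sc Split}($v=[a,b]$)\\
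\textbf{begin}\\
1 \hspace{1em} \textbf{for} $\lambda^4$ times, independently, \textbf{do}\\
2 \hspace{2em} Draw a player $p$ and a real $\tau\in[-\Lambda-1,\Lambda+1]$ uniformly;\\
3 \hspace{2em} \textbf{if} $|\tau|\le1$ \textbf{then} mark a halving point of $p$;\\
4 \hspace{2em} \textbf{if} $\tau>1$ \textbf{then} mark a point where $g_p=\tau-1$, or $b$ if there is none;\\
5 \hspace{2em} \textbf{if} $\tau<-1$ \textbf{then} mark a point where $g_p=\tau+1$, or $a$ if there is none;\\
6 \hspace{1em} \textbf{enddo}\\
7 \hspace{1em} Cut $v$ at a median of the marks;\\
\textbf{end.}

\medskip\noindent
Each mark needs $O(d)$ evaluation queries and at most one cut query.

\paragraph{Lots.}
A {\em tilt} for $p$ is a positive function $\varphi$ on the nodes with two properties: $\varphi(v)$ is the mean of $\varphi(v_0)$ and $\varphi(v_1)$, and if these two differ, $p$ prefers the child with the larger one. The following procedure draws a {\em lot} with budget $w$, which consists of claims on at most two cells below a node $u$. The lot is {\em plain} if $\varphi\equiv1$.

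\medskip\noindent
\textbf{procedure} {\sc Lot}($p,u,\varphi,w$)\\
\textbf{begin}\\
1 \hspace{1em} Let the vector $z$ put mass $w$ on $u$;\\
2 \hspace{1em} \textbf{while} $z$ is not supported on cells \textbf{do}\\
3 \hspace{2em} Pass the mass of each node $v$ to its children in the ratio $\varphi(v_0):\varphi(v_1)$;\\
4 \hspace{2em} \textbf{while} $z$ has at least three positive entries \textbf{do}\\
5 \hspace{3em} Find $y\ne0$, supported on three of them, with $\sum_vy(v)=\sum_vy(v)f_p(v)=0$;\\
6 \hspace{3em} Let $s,t>0$ be maximal such that $z+sy\ge0$ and $z-ty\ge0$;\\
7 \hspace{3em} Replace $z$ by $z+sy$ with probability $t/(s+t)$, and by $z-ty$ otherwise;\\
8 \hspace{1em} \textbf{enddo enddo}; \textbf{output} $z$\\
\textbf{end.}

\medskip
Our budgets will be $1$ and $(1-\eta)/2$. The larger claim of a lot, with ties broken arbitrarily, is {\em major}. It has mass at least $1/6$. The other claim, if there is one, is {\em minor}, and we round it as follows. Let $m_x$ be one plus the number of minor claims placed on the cell $x$ so far in this phase, including the present one. The {\em unit} of $x$ is
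\[
\theta_x=\lambda^{-17}\,2^{-\lceil\log m_x\rceil}.
\]
A new minor claim on $x$ is rounded to a multiple of $\theta_x$. It is rounded up if its owner values $x$ at least as much as the cell of the major claim, and down otherwise. The major claim is adjusted to keep the budget. A minor claim remains a multiple of all later units of its cell.

\paragraph{Brokers.}
Identify the cells with the vertices of the hypercube $\{0,1\}^d$. Using a random permutation of the players, give the $dM/2$ edges disjoint lists of $R$ players each. The {\em brokers} of an edge $\{x,x'\}$ are the players on its list who accept both $x$ and $x'$. Such a broker $p$ receives:
\begin{itemize}
\item two {\em flexible claims}, of mass $\eta/2-t$ on $x$ and $\eta/2+t$ on $x'$, where the algorithm may choose the {\em displacement} $t\in[-\eta/4,\eta/4]$ at any time;
\item two plain lots with budget $(1-\eta)/2$, one below a node attaining $h_p(x)$ and one below a node attaining $h_p(x')$.
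\end{itemize}

\paragraph{Ordinary players.}
The other players present at the start of the phase are {\em ordinary}. Let $B(x)$ be the expected mass that the chosen brokers put on $x$, before rounding and with all displacements zero. For a node $v$, let $B(v)$ be the mean of $B(x)$ over the cells below $v$. These numbers are computed in $\tO(n)$ time, since a plain lot is uniform in expectation (Lemma~\ref{lm:lot}).

For an internal node $v$, let $v^+$ be a child with the smaller value of $B$, and let $v^-$ be the other child. Let $k(v)$ be the number of ordinary players who prefer $v^+$. Sample $\lambda^{17}$ players, and let $\hat k(v)$ be $n$ times the fraction of them who are ordinary and prefer $v^+$. Put
\[
\alpha(v)=\bigl(B(v)-B(v^+)\bigr)M/\hat k(v).
\]
An ordinary player $p$ receives {\sc Lot}$(p,C,\varphi_p,1)$. Here $\varphi_p(C)=1$, and $\varphi_p(v^\pm)=\varphi_p(v)\pm\alpha(v)$ if $p$ prefers $v^+$, while $\varphi_p(v^\pm)=\varphi_p(v)$ otherwise. The values of $\varphi_p$ are computed only where {\sc Lot} needs them. If all $\alpha(v)\le1/(2\lambda)$, then $\varphi_p$ is a tilt with values in $[1/2,3/2]$.

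\paragraph{Routing.}
The {\em base load} $L(x)$ is the total mass on $x$ when all displacements are zero. Its mean over the cells is $K$. Given a vector $E$ on the cells with sum zero, {\sc Route}$(E)$ greedily decomposes it into {\em packets} of mass at most $1$, each going from a cell with $E>0$ to a cell with $E<0$. For a packet from $x$ to $y$, it draws a uniform cell $z$. The packet follows the path from $x$ to $z$ that corrects the bits in the order $1,\dots,d$, and then the reverse of the corresponding path from $y$ to $z$.

The net flow on an edge, summed over all packets of the phase so far, is realized as the total displacement of its present brokers. They are used in a fixed order, each up to the limit $\eta/4$ before the next one is used.

\paragraph{Dividing the cells.}
Each cell $x$ is divided by Proposition~\ref{pr:keeper}, with $Q=K/\theta_x$ and $\beta=\eta/(4K)$. The keeper is a broker of an edge at $x$, whose flexible claim on $x$ is the keeper's share. Every other claim, of mass $z$, becomes tokens of total weight $z/\theta_x$, all but at most one of weight $1$. This structure is built anew when $\theta_x$ changes or the keeper leaves.

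\medskip\noindent
\textbf{procedure} {\sc Phase}\\
\textbf{begin}\\
1 \hspace{1em} Build the tree by {\sc Split}, appoint the brokers, and compute all $\alpha(v)$;\\
2 \hspace{1em} Draw all lots independently and round them;\\
3 \hspace{1em} \textbf{call} {\sc Route}$(L-K)$; divide the cells;\\
4 \hspace{1em} \textbf{for} each of the next $M$ replacements, say of $p$ by $q$, \textbf{do}\\
5 \hspace{2em} Delete the claims of $p$; give $q$ a rounded plain lot below $C$ with budget $1$;\\
6 \hspace{2em} \textbf{call} {\sc Route}$(L_{\rm new}-L_{\rm old})$;\\
7 \hspace{2em} Update each cell whose claims have changed, using one batch per cell;\\
8 \hspace{1em} \textbf{enddo}\\
\textbf{end.}

\medskip
The phase {\em fails} if some $\alpha(v)$ is undefined or exceeds $1/(2\lambda)$, if some edge has no broker or too few to realize its flow, or if the time spent exceeds $n\lambda^{c_0}$ for a sufficiently large constant $c_0$. In that case we run {\sc DC} at once, and again after each remaining replacement of the phase.

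\subsection{Proof of Theorem~\ref{th:rand}}

The first lemma is the key step. In it, ``players'' and averages refer to the $n$ players present at the start of the phase.

\begin{lm}\label{lm:tree}
W.h.p., every cell is accepted by at least $3n/4$ players, and each child of every internal node is preferred by at least $n/(3\Lambda)$ players.
\end{lm}

\noindent
{\em Proof}:
Put $Z_p(v)=Y_p(v)$ if $p$ accepts $v$, and $Z_p(v)=\Lambda$ otherwise. We first show that for every cut $c$ of $v=[a,b]$,
\begin{equation}\label{eq:drift}
Z_p(v_0)\le Z_p(v)-g_p(c)+2,\qquad Z_p(v_1)\le Z_p(v)+g_p(c)+2 .
\end{equation}
By symmetry it suffices to treat $v_0$. If $p$ does not accept $v$, both values of $Z_p$ are $\Lambda$ and $g_p=0$. Otherwise $Z_p(v_0)\le Y_p(v_0)$. Write $H=h_p(v)-1$, $G=h_p(v)-f_p(v)$, $Y=Y_p(v)$ and $\gamma=\gamma_p(c)$. Then $G=YH$ and $h_p(v_0)=h_p(v)+\max\{0,|\gamma|-G\}$. There are three cases.
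\begin{itemize}
\item If $|\gamma|\le G$, then $h_p$ is unchanged and $Y_p(v_0)=Y-g_p(c)$.
\item If $\gamma>G$, then $h_p(v_0)=f_p(v_0)$, so $Y_p(v_0)=0\le Y-g_p(c)$.
\item If $\gamma=-G-e$ with $e>0$, then $g_p(c)=-Y$ and $Y_p(v_0)=2(G+e)/(H+e)\le2Y+2$.
\end{itemize}
All three statements also hold when $H=0$. This proves (\ref{eq:drift}).

Let $\psi_p^+(c)$ be $g_p(c)+1$ if $\gamma_p(c)\ge0$, and $g_p(c)-1$ otherwise. Define $\psi_p^-$ in the same way with the condition $\gamma_p(c)>0$. Both functions are nondecreasing, with values in $[-\Lambda-1,\Lambda+1]$. The mark $\xi$ made for $(p,\tau)$ satisfies
\begin{equation}\label{eq:mark}
\psi_p^+(\xi)\ge\tau\ \mbox{ unless }\xi=b,\qquad\psi_p^-(\xi)\le\tau\ \mbox{ unless }\xi=a .
\end{equation}
Indeed, in Line 3 of {\sc Split} we have $\psi_p^\pm(\xi)=\pm1$. In Line 4, either $\psi_p^\pm(\xi)=\tau$, or $\xi=b$ and $g_p<\tau-1$ everywhere by continuity. Line 5 is symmetric.

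Now let $c$ be the chosen median. By the Dvoretzky--Kiefer--Wolfowitz inequality, except with probability $e^{-\Omega(\lambda^2)}$, a fresh mark $\xi$ satisfies each of $\xi\le c$ and $\xi\ge c$ with probability at least $\frac12-\frac1{4(\Lambda+1)}$. If $c<b$, then (\ref{eq:mark}) gives
\[
\Pr[\xi\le c]\le\Pr[\tau\le\psi_p^+(c)]=\frac12+\frac{\avg_p\psi_p^+(c)}{2(\Lambda+1)} .
\]
Hence $\avg_p\psi_p^+(c)\ge-1/2$. This also holds if $c=b$, since $\psi_p^+(b)\ge1$. Symmetrically, $\avg_p\psi_p^-(c)\le1/2$. W.h.p.\ these inequalities hold at every node.

It follows that $|\avg_pg_p(c)|\le3/2$. By (\ref{eq:drift}), $\avg_pZ_p$ grows by at most $7/2$ along each edge of the tree, and it is $0$ at the root. At a cell it is therefore at most $7\lambda/2\le\Lambda/4$. Since $Z_p\ge0$, at most $n/4$ players do not accept the cell.

Finally, let $\rho$ be the fraction of players who prefer $v_0$. The others have $\psi_p^+(c)\le-1$. Thus $-1/2\le\rho(\Lambda+1)-(1-\rho)$, and $\rho\ge1/(2\Lambda+4)\ge1/(3\Lambda)$. The same argument with $\psi^-_p$ applies to $v_1$.
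\qed

\begin{lm}\label{lm:lot}
The output $z$ of {\sc Lot}$(p,u,\varphi,w)$ has total mass $w$ and satisfies $\sum_xz(x)f_p(x)\ge wf_p(u)$, both before and after rounding. If $u$ has depth $j$, then before rounding $\mathbb E[z(x)]=w\,2^{j-d}\varphi(x)/\varphi(u)$ for each cell $x$ below $u$.
\end{lm}

\noindent
{\em Proof}:
Line 3 passes at least half of each mass to a preferred child, so it does not decrease $\sum zf_p$. The vector $y$ exists because there are two equations in three unknowns, and it has entries of both signs. Line 7 removes at least one positive entry and preserves the mass, $\sum zf_p$ and the expectation of $z$. Line 3 is a fixed linear map at each level, which gives the formula for the expectation. Rounding only moves mass to a cell that is at least as good.
\qed

\begin{lm}\label{lm:fair}
The division is always fair.
\end{lm}

\noindent
{\em Proof}:
After a failure this follows from {\sc DC}, so assume that the phase has not failed. For ordinary players and newcomers, (A) follows from Lemma~\ref{lm:lot}. Let $p$ be a broker and $x$ an end of his/her edge, and put $H=h_p(x)-1$. By Lemma~\ref{lm:lot} and (\ref{eq:accept}), the lot and the flexible claim belonging to $x$ contribute at least
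\[
\frac{1-\eta}2H-\frac{3\eta}4\Lambda H=\Bigl(\frac{1-\eta}2-\frac38\Bigr)H\ge0
\]
to the sum of $z(f_p-1)$ over the claims of $p$. The same holds for the other end, and the total mass is $1$. Hence (A) holds for every allowed displacement.

The net flow out of a cell $x$ is $L(x)-K$ for the current base load, so (B) holds. The keeper's claim has mass at least $\eta/4$, so the tokens weigh at most $(1-\beta)Q$. Since $m_x\le4n$, we have $Q\le n^2$. Moreover, $K$ and all claims, packets and displacements are multiples of $1/D$, where $D=2^{\lceil2\log n\rceil}$. Hence so are $Q$ and the token weights. By Proposition~\ref{pr:keeper}, every claim is honored, and (A) gives every player at least $1/n$.
\qed

\begin{lm}\label{lm:load}
For an oblivious sequence, the following hold w.h.p.\ in each phase, if the time limit is ignored.
\begin{itemize}
\item[(i)] Every edge keeps at least $R/3$ brokers and loses at most $\lambda^2$.
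\item[(ii)] Every $\alpha(v)$ is defined and at most $1/(2\lambda)$.
\item[(iii)] Every cell has initial base load $K\pm O(\lambda^9)$ and receives $O(K)$ major claims. The claims later added to it or deleted from it have total mass $O(\lambda^5)$, at displacement zero.
\item[(iv)] The packets crossing any edge have total mass $O(\lambda^9)$.
\end{itemize}
\end{lm}

\noindent
{\em Proof}:
Fix a tree satisfying Lemma~\ref{lm:tree}. The initial players who leave during the phase form a fixed set of size at most $M=n/K$.

(i) The list of an edge is a uniform $R$-subset of the players. A fraction at least $1/2-1/K$ of the players accept both ends and stay. By Hoeffding's bound for sampling without replacement, w.h.p.\ the list contains at least $R/3$ of them. It contains $\lambda^2$ players who leave with probability at most $(R/K)^{\lambda^2}$. From now on, fix lists satisfying (i).

(ii) Consider any set of brokers with at most $R'$ from each edge. We claim that their expected mass on any cell $x$, before rounding and at displacement zero, is at most
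\begin{equation}\label{eq:broker}
R'd(d+2)\le2R'\lambda^2 .
\end{equation}
Their flexible claims contribute at most $R'd$. Let $u$ be the node of depth $j$ on the path to $x$. Then $u\in N(y)$ for at most $2\cdot2^{d-j}$ cells $y$. So at most $2^{d-j+1}R'd$ of their lots are drawn below $u$, and each puts expected mass at most $2^{j-d-1}$ on $x$. Summing over $j=0,\dots,d$ proves the claim. In particular, $0\le B(v)\le2\lambda^{13}$ for every node $v$.

There are at most $RdM/2\le n/\lambda^4$ brokers, so $k(v)\ge n/(3\Lambda)-n/\lambda^4\ge n/(64\lambda)$. By the Chernoff bound, $|\hat k(v)/k(v)-1|\le\lambda^{-7}$ except with probability $e^{-\Omega(\lambda^2)}$. Fix such estimates. Then $\alpha(v)\le2\lambda^{13}\cdot128\lambda/K\le256/\lambda^2$, which proves (ii).

(iii) We first ignore rounding. For a proper ancestor $v$ of a cell $x$, let $v'$ be its child toward $x$. By Lemma~\ref{lm:lot}, the $n'$ ordinary players put on $x$ the expected mass
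\[
\frac1M\sum_p\varphi_p(x)=\frac{n'}M+\sum_v\bigl(B(v)-B(v')\bigr)\frac{k(v)}{\hat k(v)}=\frac{n'}M+B(C)-B(x)\pm O(\lambda^7).
\]
Here the error is $d\cdot O(\lambda^{13})\cdot O(\lambda^{-7})$. Since $B(C)=(n-n')/M$, the expected initial base load is $K\pm O(\lambda^7)$. Different players contribute independently, each at most $1$, and $K=\Theta(\lambda^{16})$. So a deviation of $\lambda^9$ has probability $e^{-\Omega(\lambda^2)}$.

The ordinary players who leave put expected mass at most $3/2$ on $x$, and the newcomers at most $1$. By (i) and (\ref{eq:broker}), the brokers who leave put at most $2\lambda^4$. By the Chernoff bound, all of them together put mass at most $\lambda^5$ on $x$ w.h.p. Each claim is added at most once and deleted at most once.

Thus the total mass ever placed on $x$ is $O(K)$, and $x$ receives $O(K)$ major claims. Rounding changes these by $O(K\lambda^{-17})$ in total, and it changes the minor claims on $x$ by at most $\lambda^{-17}\sum_{j\le4n}1/j$ in total. Both amounts are less than $1$. This proves (iii).

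(iv) Fix lots satisfying (iii). They determine the masses and the ends of all packets, independently of the intermediate cells. The packets starting or ending at any cell have total mass $O(\lambda^9)$. Consider an edge in coordinate $j$. The bit-correcting path from a cell $x$ to a uniform cell can use it only if $x$ agrees with it in coordinates $j+1,\dots,d$. There are $2^j$ such cells, and for each of them the probability is $2^{-j}$. Hence the expected mass crossing the edge is $O(\lambda^9)$. Packets are routed independently and each contributes at most $2$, so the Chernoff bound gives (iv).
\qed

\medskip\noindent
{\em Proof of Theorem~\ref{th:rand}}:
Fairness is Lemma~\ref{lm:fair}. Suppose that the conclusions of Lemma~\ref{lm:load} hold. The brokers of an edge can realize a flow of $(R/3)(\eta/4)=\lambda^{10}/384$, which exceeds the bound in (iv). Thus the phase can fail only through the time limit. We show that it takes $\tO(n)$ time.

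The tree, the brokers, the estimates, the initial lots and the $O(n)$ initial packets take $\tO(n)$ time. A replacement changes the base load of at most eight cells and creates $O(1)$ packets. It therefore changes $\tO(1)$ claims, and these changes are computed in $\tO(1)$ time.

It remains to bound the work inside the cells. Let $m_x^*$ be the final value of $m_x$. A cell may receive very many minor claims, but $\sum_xm_x^*=O(n)$. At all times $1/\theta_x$ and $Q$ are $\tO(m_x^*)$. Only major and flexible claims produce tokens of weight less than $1$, so $F=O(K+Rd)=\tO(1)$. Thus the time bounds of Proposition~\ref{pr:keeper} apply.

The structure of $x$ is built $O(\log n)$ times for a new unit and at most $d\lambda^2$ times for a new keeper. This costs $\tO(m_x^*)$ in total. Apart from that, changing a claim on $x$ by $\zeta$ takes at most $|\zeta|/\theta_x+3$ token operations. A change of the flow on an edge changes the displacements there by the same total amount. The departure of a broker changes the other displacements by at most $\eta/4$ in total. By (i), (iii) and (iv), the sum of $|\zeta|$ over all changes at $x$ is therefore $O(\lambda^{10})$. There are $\tO(M)$ changes of claims in the phase, so the number of token operations is
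\[
\sum_xO(\lambda^{10})\cdot\tO(m_x^*)+\tO(M)=\tO(n).
\]

Hence, for a suitable $c_0$, a phase fails with probability $n^{-\omega(1)}$. A failed phase takes $\tO(n^2)$ time, so the expected time of a phase is $\tO(n)$. There are at most $1+r/M=1+\tO(r/n)$ phases, which gives $\tO(n+r)$.
\qed

\medskip\noindent
{\em Proof of Corollary~\ref{co:empty}}:
For the first $\lfloor n/2\rfloor$ replacements, use Proposition~\ref{pr:keeper} with $I=C$, $Q=n$, $\beta=1/2$, a dummy keeper, and one token of weight $1$ for each real player. Building the empty structure needs no query to a real player, so $r$ replacements use $\tO(r)$ queries. After that, switch to Theorem~\ref{th:rand}. From then on, $n+r\le3r$.
\qed

\section{Arbitrary replacements}\label{sc:det}

\subsection{Algorithm for Theorem~\ref{th:det}}

An adversary who sees the division could remove the brokers. We therefore use a kind of flexibility that every player has. At any one cut of {\sc DC}, a player can afford to move a third of his/her claim to the worse side. A short chain of such moves connects the newcomer to the vacated place.

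Put $h=\lceil(\log n)/k\rceil+2$ and, in this section, $M=2^h$. We define recursively a structure ${\cal D}(I,m)$ with $m$ seats. Each seat gives its occupant $p$ a piece of the interval $I$ worth at least $\mu_p(I)/m$. One player may occupy several seats. The whole algorithm is ${\cal D}(C,n)$.

If $m<16M$, we run {\sc DC} initially and after each replacement. Otherwise we run only its first $h$ levels. At a node $v$ with $m_v$ seats, each occupant marks a point whose left side has a fraction $\lfloor m_v/2\rfloor/m_v$ of his/her value of $v$. The $\lfloor m_v/2\rfloor$ seats with the smallest marks go left, the rest go right, and the cut is at the largest mark going left. The $M$ leaves are the {\em cells}, and the cell reached by a seat is its {\em home}. The cuts and the numbers $m_v$ are now fixed. Each cell $x$ has $m_x\in\{\lfloor m/M\rfloor,\lceil m/M\rceil\}$.

The {\em rate} of $p$ at $v$ is $\rho_p(v)=\mu_p(v)/m_v$. It is a weighted mean of the rates at the two children, with weights in $[1/3,2/3]$. The rate of an occupant does not decrease along the path to his/her home. Let {\sc Descend}$(p,v)$ be the cell reached from $v$ by always choosing a child with the larger rate for $p$.

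Every seat has three {\em copies}, which initially occupy seats of the structure ${\cal D}(x,3m_x)$ of its home $x$. Initially all seats are {\em fresh}. A newcomer $q$ takes over a seat $s$ as follows.

\medskip\noindent
\textbf{procedure} {\sc Replace}($s,q$)\\
\textbf{begin}\\
01 \hspace{1em} Declare $s$ not fresh; let its new home be $x:=\mbox{\sc Descend}(q,I)$;\\
02 \hspace{1em} \textbf{for} each of the three old copies of $s$, lying in a cell $y$, \textbf{do}\\
03 \hspace{2em} Take a new copy of $s$ in hand; $z:=x$;\\
04 \hspace{2em} \textbf{while} $z\ne y$ \textbf{do}\\
05 \hspace{3em} Pick a fresh seat with home $z$, occupied by $p$, say, and declare it not fresh;\\
06 \hspace{3em} In ${\cal D}(z,3m_z)$, replace one of its copies by the copy in hand;\\
07 \hspace{3em} Take the removed copy in hand;\\
08 \hspace{3em} Let $u$ be the child toward $y$ of the lowest common ancestor of $z$ and $y$;\\
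09 \hspace{3em} $z:=\mbox{\sc Descend}(p,u)$;\\
10 \hspace{2em} \textbf{enddo}\\
11 \hspace{2em} In ${\cal D}(y,3m_y)$, replace the old copy of $s$ by the copy in hand;\\
12 \hspace{1em} \textbf{enddo}\\
\textbf{end.}

\medskip
After every $\lfloor m/(8M)\rfloor$ replacements, ${\cal D}(I,m)$ is built anew with all its substructures. While a replacement is being processed, a substructure may address a query to the player who has just left. Such a query is answered by length. This does no harm, because the guarantee for each player uses only that player's own answers.

\subsection{Proof of Theorem~\ref{th:det}}

\begin{lm}\label{lm:path}
Line 05 always finds a fresh seat, and {\sc Replace} makes at most $3(h+1)$ replacements in the structures of the cells.
\end{lm}

\noindent
{\em Proof}:
Each iteration of the while loop makes the lowest common ancestor of $z$ and $y$ deeper. So the loop has at most $h$ iterations, and they are at distinct cells. One call therefore uses up at most four fresh seats with any given home. Between two rebuildings, at most $m/(2M)\le\lfloor m/M\rfloor$ such seats are needed.
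\qed

\begin{lm}\label{lm:third}
Each seat of ${\cal D}(I,m)$ gives its occupant $p$ at least $\mu_p(I)/m$.
\end{lm}

\noindent
{\em Proof}:
This is clear when $m<16M$. Otherwise, by induction, a copy in a cell $x$ gives at least $\mu_p(x)/(3m_x)=\rho_p(x)/3$. If all three copies are at the home $x$, the seat gives $\rho_p(x)\ge\rho_p(I)=\mu_p(I)/m$.

Only fresh seats are moved, so in the remaining case exactly one copy is elsewhere. It left the path to the home at some node $v$, went to the other child $u$, and then followed {\sc Descend}. Let $u'$ be the child of $v$ toward the home. Then $\rho_p(u')\ge\rho_p(v)\ge\rho_p(u)$, and $u'$ has weight at most $2/3$ in the mean $\rho_p(v)$. Thus the seat gives at least
\[
\tfrac23\rho_p(u')+\tfrac13\rho_p(u)\ge\rho_p(v)\ge\rho_p(I).
\]
\qed

\medskip\noindent
{\em Proof of Theorem~\ref{th:det}}:
Fairness follows from Lemma~\ref{lm:third}. A substructure has at most $3\lceil m/M\rceil\le4m/M\le m/n^{1/k}$ seats. So the recursion has depth at most $k$, and a portion has at most $3^k$ intervals.

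With linear-time selection, a structure with $m$ seats and recursion depth at most $j$ is built in $O(3^jmh)$ time. This gives the initial time. Let $U_j$ be the amortized time of a replacement in such a structure. Rebuilding occurs once in at least $m/(16M)$ replacements, so Lemma~\ref{lm:path} gives
\[
U_0=O(Mh),\qquad U_j\le3(h+1)U_{j-1}+O(3^jMh).
\]
Hence $U_k=O(Mh(3h+3)^k)=n^{1/k}\,O(\log n)^{k+1}$. For the stated choice of $k$, both $(\log n)/k$ and $k\log\log n$ are $O(\sqrt{\log n\log\log n})$.
\qed

\section{Summary}\label{sc:sum}

We have shown that cake cutting in sublinear time needs no victims if portions may be revised. With a fixed number of seats, exact fairness for everybody can be maintained in polylogarithmic expected amortized time under oblivious replacements, and in deterministic $n^{o(1)}$ amortized time under arbitrary replacements.

Three questions remain open. First, is there a deterministic algorithm with polylogarithmic amortized time? Filling $n$ vacant seats solves the usual cake-cutting problem, so $\Omega(\log n)$ amortized queries are necessary~\cite{EP11,CF}, but we know no stronger bound. Second, both algorithms occasionally divide the whole cake anew. Can every single replacement be handled with $n^{o(1)}$ changed portions? Third, is sublinear time possible if every portion must be one interval?

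\end{document}
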